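\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{myprop}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbf W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of Online--Offline Equivalence for Scalar
Parameter Tracking With Energy Harvesting Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Zhang, Liu,
Sharma and Varshney on sensor collaboration with harvested energy.
Their online policy scales down a fixed offline collaboration matrix
whenever a sensor is short of energy. The theorem states that the best
linear estimates under the two policies become equal in mean square.
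The setting is a stable scalar autoregressive parameter, independent
i.i.d.\ gains and noises with finite second moments, nonzero additive
noise at the fusion center, unlimited energy buffers, and an
independent harvesting process whose long-run rate exceeds the mean
offline cost. We first show that the two received signals become equal
in mean square. We then show that a common measurement never increases
the distance between two best linear estimates. This yields a one-step
contraction with explicit constants, from which the theorem is
immediate.
\end{abstract}

\begin{IEEEkeywords}
Sensor collaboration, energy harvesting, parameter tracking, linear
estimation, orthogonal projection.
\end{IEEEkeywords}

\section{Introduction}
Wireless sensors can improve the estimate formed at a fusion center
(FC) by mixing their measurements with those of their neighbors before
they transmit \cite{kar}. When the sensors live on harvested energy,
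the mixing weights must respond to the random contents of their energy
buffers. A simple approach is to design the weights offline for an
average energy budget, and to reduce them during a shortage. In this
paper, we revisit the question of why these reductions have no lasting
effect on the tracking of a time-varying parameter.

For communication problems, it is well understood that an unlimited
buffer turns real-time energy constraints into average ones. In
\cite{sharma}, spending slightly less than the mean harvest was shown
to be throughput optimal. In \cite{ozel}, a best-effort scheme of this
type was shown to achieve the capacity of the Gaussian channel. In
\cite{zlatanov}, the principle was extended to networks whose
performance is an average of per-slot utilities. In \cite{liu}, it was
applied to collaborative estimation of an independent and identically
distributed (i.i.d.) parameter sequence.

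Tracking a correlated parameter is harder, because the estimate depends
on all past observations, including those distorted by shortages. This
case is the subject of \cite[Theorem~1]{zhang}, and the argument in
\cite[Appendix~E]{zhang} is the only earlier one that we know. It splits
the parameter into a remote and a recent part, restricts the
observations to a window, compares the two windowed projections term by
term, and finally lets the window grow. In contrast, we compare the
two estimates over a single time step. Under the model assumptions
(A1)--(A3) of Section~\ref{sec:PS}, which spell out the independence
used in \cite{zhang}, our contributions are the following.
\begin{itemize}
\item We prove that the root-mean-square distance $D_k$ between the
online and offline estimates satisfies
$D_k\le|\alpha|D_{k-1}+K\|y_k-y_k'\|$. Here $\alpha$ is the state
transition coefficient, $y_k$ and $y_k'$ are the two received signals,
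and $K$ is explicit. No window, Riccati analysis or filter stability
theorem is needed.
\item We prove that $\|y_k-y_k'\|\to0$ with the ergodic theorem as the
only outside tool beyond elementary probability. The argument allows
for the fact that, with collaboration noise, smaller weights can cost
more energy.
\end{itemize}

Several ingredients are classical. The positive-drift argument for the
buffers is that of \cite{sharma,ozel,zhang}, and the update of a
projection by its innovation is standard \cite{anderson}. Combining a
forgetting property with a local error bound is customary in the study
of perturbed filters; see, e.g., \cite{bishop}. Our contraction
identity has the same two-factor form as the cross-covariance recursion
of track fusion \cite{barshalom} and the formula for the difference of
two Riccati iterates \cite{delmoral}. The distance between two
projections is measured by a sine, as in \cite{davis}. We prove each of
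these facts in the form in which it is used.

Section~\ref{sec:PS} describes the system. Section~\ref{sec:main}
states two lemmas and the theorem, whose complete proof occupies
Appendices~\ref{app:energy}--\ref{app:thm}. Section~\ref{sec:rec},
which that proof does not use, treats recursive implementations of the
online estimator. Section~\ref{sec:con} concludes.

\section{Problem Statement}
\label{sec:PS}
In this section, we recall the system of \cite{zhang}. For real
square-integrable random variables we write $\ip{X}{Y}=\E[XY]$ and
$\|X\|^2=\E[X^2]$. The orthogonal projection of $\theta$ onto the span
of the listed variables and subspaces is denoted by
$\Pi(\theta\,|\cdots)$.

\subsection{Collaborative sensing and transmission}
There are $N$ sensors, of which the first $M$ transmit to the FC. For
$k\ge1$,
\begin{align}
\theta_k&=\alpha\theta_{k-1}+\tau_k, &
\mathbf x_k&=\mathbf h_k\theta_k+\boldsymbol\epsilon_k,
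\label{eq:model1}\\
\mathbf z_k&=\W_k\mathbf x_k+\boldsymbol\kappa_k, &
y_k&=\mathbf g_k^T\mathbf z_k+\varsigma_k,
\label{eq:model2}
\end{align}
where $|\alpha|<1$. Here $\theta_k\in\mathbb R$ is the parameter,
$\mathbf x_k\in\mathbb R^N$ collects the measurements,
$\W_k\in\mathbb R^{M\times N}$ is the collaboration matrix, and $y_k$
is received at the FC. The vectors $\mathbf h_k$ and $\mathbf g_k$ are
random gains. The noises $\tau_k$, $\boldsymbol\epsilon_k$,
$\boldsymbol\kappa_k$, $\varsigma_k$ and the initial value $\theta_0$
have zero mean and finite variance. With $\sigma_\tau^2=\E[\tau_k^2]$,
put
\[
s_k=\E[\theta_k^2],\quad s_\infty=\frac{\sigma_\tau^2}{1-\alpha^2},
\quad \bar s=\max\{s_0,s_\infty\}.
\]

\subsection{Energy cost and storage}
Using a matrix $\W$ at time $k$ costs sensor $i$ the energy
\begin{equation}
T_{k,i}(\W)=x_{k,i}^2\sum_{l\ne i}W(l,i)^2
+\big([\W\mathbf x_k]_i+\kappa_{k,i}\big)^2,
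\label{eq:cost}
\end{equation}
where the last term is absent for $i>M$. The sensor harvests
$H_{k,i}\ge0$. Its buffer starts from $S_{1,i}\ge0$ and obeys
\begin{equation}
S_{k+1,i}=\big(S_{k,i}-T_{k,i}(\W_k)\big)^++H_{k,i}.
\label{eq:buffer}
\end{equation}

\subsection{Offline and online policies}
The offline policy uses one deterministic matrix $\W^*$ at all times.
The FC then receives
\begin{equation}
y_k'=u_k\theta_k+v_k,
\label{eq:offline}
\end{equation}
where $u_k=\mathbf g_k^T\W^*\mathbf h_k$ and
$v_k=\mathbf g_k^T(\W^*\boldsymbol\epsilon_k+\boldsymbol\kappa_k)
+\varsigma_k$. The online policy uses
\begin{equation}
\W_k=\beta_k\W^*,\qquad \beta_k=\min_i\beta_{k,i},
\label{eq:policy}
\end{equation}
where $\beta_{k,i}=1$ if $T_{k,i}(\W^*)\le S_{k,i}$, and
$\beta_{k,i}=\sqrt{S_{k,i}/T_{k,i}(\W^*)}$ otherwise. From now on $y_k$
is the signal received under \eqref{eq:policy}. Both systems are driven
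by the same gains and noises, so
\begin{equation}
y_k'-y_k=(1-\beta_k)\xi_k,\qquad \xi_k:=\mathbf g_k^T\W^*\mathbf x_k.
\label{eq:diff}
\end{equation}

\subsection{Assumptions and estimators}
We make the following assumptions.
\begin{itemize}
\item[(A1)] Each of the sequences $\{\tau_k\}$, $\{\mathbf h_k\}$,
$\{\boldsymbol\epsilon_k\}$, $\{\mathbf g_k\}$, $\{\varsigma_k\}$,
$\{\kappa_{k,1}\},\ldots,\{\kappa_{k,M}\}$ is i.i.d.\ with finite second
moments. These sequences and the $\sigma$-field $\mathcal F_0$ generated
by $\theta_0$, the initial buffers and all the harvests are mutually
independent.
\item[(A2)] For each $i$, $\frac1k\sum_{j\le k}H_{j,i}\to\mu_i$ almost
surely.
\item[(A3)] For some $\eta>0$ and each $i$, the mean $\bar T_i$ of
$T_{k,i}(\W^*)$ under the stationary law of $\theta_k$ is at most
$\mu_i-\eta$. Also, $\sigma_v^2:=\E[v_k^2]>0$.
\end{itemize}

\begin{remark}
In \cite{zhang}, the variables $\mathbf h_k$, $\mathbf g_k$ and
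$\boldsymbol\epsilon_k$ are introduced through their second-order
statistics. The analysis there treats the gains as white and the pair
(cost, parameter) as a Markov chain; (A1) makes this independence over
time explicit. The independence of the harvests and the condition
$\sigma_v>0$ are used in \cite[Appendix~E]{zhang}. The bound on
$\bar T_i$ is the energy constraint of the offline problem
\cite[(24)]{zhang}, so it holds for the optimal matrix found there. We
do not use optimality.
\end{remark}

As in \cite[Appendix~E]{zhang}, the online and offline linear minimum
mean squared error estimates are
\begin{equation}
\hat\theta_k=\Pi(\theta_k|y_1,\ldots,y_k),\quad
\hat\theta_k'=\Pi(\theta_k|y_1',\ldots,y_k'),
\label{eq:est}
\end{equation}
with $\hat\theta_0=\hat\theta_0'=0$.

\section{Asymptotic Equivalence: From Signals to Estimates}
\label{sec:main}
In this section, we first compare the two received signals and then
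carry the comparison over to the estimates.

\begin{lemma}
\label{lem:energy}
Under (A1)--(A3), $\Pr(\beta_k<1)\to0$ and $\|y_k-y_k'\|\to0$ as
$k\to\infty$.
\end{lemma}
\textbf{Proof}: Given in Appendix~\ref{app:energy}. \done

The online signal depends nonlinearly on the parameter and the noises
through $\beta_k$. The next lemma is suited to this situation, since it
assumes nothing about the form of one of the two measurements.

\begin{lemma}
\label{lem:step}
Let $\mathcal A$ and $\mathcal B$ be finite-dimensional subspaces of a
real Hilbert space. Let $y'=c\theta+n$, where $c\in\mathbb R$ and
$n\ne0$ is orthogonal to $\theta$, $\mathcal A$ and $\mathcal B$. Then,
for every vector $y$,
\begin{multline}
\|\Pi(\theta|\mathcal A,y)-\Pi(\theta|\mathcal B,y')\|\\
\le\|\Pi(\theta|\mathcal A)-\Pi(\theta|\mathcal B)\|
+\frac{\|\theta\|}{\|n\|}\,\|y-y'\|.
\label{eq:step}
\end{multline}
\end{lemma}
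\textbf{Proof}: Given in Appendix~\ref{app:step}. \done

The idea is to pass through the intermediate estimate
$\Pi(\theta|\mathcal A,y')$. Giving both estimators the same measurement
$y'$ cannot move them apart. Exchanging $y'$ for $y$ then only turns one
line, the line of the innovation. Taking the two observation histories
for $\mathcal A$ and $\mathcal B$, we obtain \cite[Theorem~1]{zhang}
together with an explicit bound.

\begin{theorem}
\label{thm:main}
Under (A1)--(A3), the estimates \eqref{eq:est} satisfy
\begin{equation}
\|\hat\theta_k-\hat\theta_k'\|\le
|\alpha|\,\|\hat\theta_{k-1}-\hat\theta_{k-1}'\|
+\frac{\sqrt{\bar s}}{\sigma_v}\,\|y_k-y_k'\|
\label{eq:contraction}
\end{equation}
for every $k\ge1$, and
\begin{equation}
\lim_{k\to\infty}\E\big[(\hat\theta_k-\hat\theta_k')^2\big]=0.
\label{eq:limit}
\end{equation}
\end{theorem}
\textbf{Proof}: Given in Appendix~\ref{app:thm}. \done

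\begin{remark}
The proof avoids two steps of \cite[Appendix~E]{zhang} that do not hold
in general. The first is the inequality
$T_{k,i}(\W_k)\le T_{k,i}(\W^*)$. If $[\W^*\mathbf x_k]_i=1$ and
$\kappa_{k,i}=-1$, halving the weights raises the last term of
\eqref{eq:cost} from $0$ to $1/4$. The second is the removal of old
observations when recent process noise is projected. If
$\alpha\sigma_\tau\E[u_k]\ne0$, then $\Pi(\tau_2|y_1',y_2')$ is a nonzero
multiple of $y_2'-\Pi(y_2'|y_1')$. It therefore differs from
$\Pi(\tau_2|y_2')$, although $\tau_2$ is independent of $y_1'$.
\end{remark}

\section{Comparison With Recursive Implementations}
\label{sec:rec}
In this section, we show that the conclusion persists if the FC does
not form the projection $\hat\theta_k$, but feeds the online signal to
the recursive estimator of \cite{tugnait} and
\cite[Algorithm~1]{zhang}. Given coefficients $(c_k,\rho_k)$, an initial
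estimate $\tilde\theta_0=0$ and a constant $P_0\ge0$, that recursion is
\begin{equation}
\begin{aligned}
p_k&=\alpha^2P_{k-1}+\sigma_\tau^2, &
d_k&=\frac{c_kp_k}{c_k^2p_k+\rho_k},\\
\lambda_k&=1-c_kd_k, & P_k&=\lambda_kp_k,\\
\tilde\theta_k&=\alpha\lambda_k\tilde\theta_{k-1}+d_ky_k.
\end{aligned}
\label{eq:rec}
\end{equation}
Let $\tilde\theta_k'$ be its output for the data $y_k'$ and the offline
coefficients $(c,r_k)$, where $c=\E[u_1]$ and
$r_k=\cov(u_1)s_k+\sigma_v^2$ for $1\le k\le\infty$.

\begin{myprop}
\label{prop:rec}
Assume (A1)--(A3). Suppose that the possibly random coefficients
$(c_k,\rho_k)$ tend to $(c,r_\infty)$ in probability, and that $\rho_k$
is bounded below by a positive constant. Then
$\|\tilde\theta_k-\tilde\theta_k'\|\to0$.
\end{myprop}
\textbf{Proof}: Given in Appendix~\ref{app:rec}. \done

The hypotheses hold if the FC keeps the offline coefficients. Provided
that $\E[\varsigma_k^2]>0$, they also hold if the FC evaluates the
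formulas for $(c,r_k)$ at the realized matrix $\W_k$. Indeed, then
$\rho_k\ge\E[\varsigma_k^2]$, and $(c_k,\rho_k)=(c,r_k)$ on the event
$\{\beta_k=1\}$, whose probability tends to one by
Lemma~\ref{lem:energy}.

\section{Conclusion}
\label{sec:con}
In this paper, we derived the mean-square equivalence of the online and
offline estimates of \cite{zhang}, under (A1)--(A3), from an energy
balance and a one-step inequality for projections. The inequality also
converts any bound on the distortion of the received signal into a
bound on the distance between the estimates.

A natural next step is a vector parameter. The two scalar factors in
our contraction identity would then be matrices, and the distance would
have to be measured in a suitably weighted norm.

\appendices

\section{Proof of Lemma \ref{lem:energy}}
\label{app:energy}
Let $\mathcal F_k$ be generated by $\mathcal F_0$ and the sequences in
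(A1) at times $1,\ldots,k$. The variables $\theta_k$, $y_k$, $y_k'$ and
$S_{k+1,i}$ are $\mathcal F_k$-measurable. Since
$s_k=\alpha^2s_{k-1}+\sigma_\tau^2$, we have $s_k\le\bar s$.

\emph{1) Stationary comparison.} Extend the i.i.d.\ sequences to
$k\le0$, independently of everything else, and put
$\theta_k^\circ=\sum_{j\ge0}\alpha^j\tau_{k-j}$. Then
$\theta_k-\theta_k^\circ=\alpha^k(\theta_0-\theta_0^\circ)$. Both
$T_{k,i}(\W^*)$ and $\xi_k^2$ are finite sums of squares of affine
functions of $\theta_k$. The coefficients are i.i.d.\ in $k$,
square-integrable, and independent of $(\theta_k,\theta_k^\circ)$. By the
Cauchy--Schwarz inequality, replacing $\theta_k$ by $\theta_k^\circ$
changes these sums by $O(|\alpha|^k)$ in $L^1$. Denote the results by
$T_{k,i}^\circ$ and $(\xi_k^\circ)^2$.

The ergodic theorem \cite{durrett} states that if
$\{\omega_k\}_{k\in\mathbb Z}$ is i.i.d.\ and
$X_k=f(\omega_k,\omega_{k-1},\ldots)$ is integrable, then
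$\frac1k\sum_{j=1}^kX_j\to\E[X_1]$ in $L^1$. Applying it to
$T_{k,i}^\circ$, we get
\begin{equation}
\frac1k\sum_{j=1}^kT_{j,i}(\W^*)\to\bar T_i\quad\text{in }L^1.
\label{eq:lln}
\end{equation}

\emph{2) Energy balance.} Fix a sensor $i$ and drop its index from $S$,
$H$, $T$ and $\kappa$. By \eqref{eq:cost}, its cost under $t\W^*$ is
\[
T_k(t)=t^2Q_k+tC_k+\kappa_k^2,
\]
where $Q_k\ge0$ and $C_k=2[\W^*\mathbf x_k]_i\,\kappa_k$. (For $i>M$,
set $C_k=\kappa_k=0$.) Let $\gamma_k=\min_{l\ne i}\beta_{k,l}$, with
$\gamma_k=1$ if $N=1$, and put
\[
U_k=Q_k+\gamma_kC_k+\kappa_k^2.
\]
Since $0\le\gamma_k\le1$, both $T_k(\gamma_k)$ and $\gamma_kT_k(1)$ are
at most $U_k$. If $\beta_k=\gamma_k$, then $T_k(\beta_k)\le U_k$.
Otherwise $\beta_{k,i}<\gamma_k$, and
$S_k=\beta_{k,i}^2T_k(1)\le\gamma_kT_k(1)\le U_k$. In either case
\eqref{eq:buffer} gives $S_{k+1}\ge S_k-U_k+H_k$. Write
$U_k=T_k(1)-m_k$ with $m_k=(1-\gamma_k)C_k$. Summing,
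\begin{equation}
S_k-T_k(1)\ge\sum_{j=1}^{k-1}(H_j+m_j)-\sum_{j=1}^kT_j(1).
\label{eq:balance}
\end{equation}

The variable $\gamma_k$ is determined by $\mathcal F_{k-1}$,
$\mathbf x_k$ and the collaboration noises of the \emph{other} sensors
at time $k$. The zero-mean noise $\kappa_k$ is independent of all of
these. Hence the $m_k$ are orthogonal with bounded norms, and
$\frac1k\sum_{j<k}m_j\to0$ in $L^2$. By (A2) and \eqref{eq:lln}, the
right side of \eqref{eq:balance}, divided by $k$, tends in probability
to $\mu_i-\bar T_i\ge\eta$. Thus $\Pr(S_k<T_k(1))\to0$, and a union
bound over the sensors gives $\Pr(\beta_k<1)\to0$.

\emph{3) Received signals.} By \eqref{eq:diff} and step 1),
\[
\|y_k-y_k'\|^2\le
\E\big[(\xi_k^\circ)^2\,\mathbf 1\{\beta_k<1\}\big]+O(|\alpha|^k).
\]
This tends to zero, because the $(\xi_k^\circ)^2$ share one integrable
law and $\Pr(\beta_k<1)\to0$. \done

\section{Proof of Lemma \ref{lem:step}}
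\label{app:step}
Put $a=\Pi(\theta|\mathcal A)$ and $a^+=\Pi(\theta|\mathcal A,y')$, and
define $b$ and $b^+$ in the same way from $\mathcal B$.

\emph{1) A common measurement.} The component of $y'$ orthogonal to
$\mathcal A$ is $\nu'=y'-ca=c(\theta-a)+n$, and
$\|\nu'\|^2=c^2\|\theta-a\|^2+\|n\|^2$. Hence $a^+=a+d_a\nu'$ with
$d_a=c\|\theta-a\|^2/\|\nu'\|^2$. Setting
$\lambda_a=1-cd_a=\|n\|^2/\|\nu'\|^2\in(0,1]$, we have
\[
a^+=\lambda_aa+d_ay',\qquad \theta-a^+=\lambda_a(\theta-a)-d_an,
\]
and likewise for $b$. Using first $\theta-a^+\perp y'$ and then
$n\perp b$,
\begin{equation}
\ip{\theta-a^+}{b^+}=\lambda_b\ip{\theta-a^+}{b}
=\lambda_a\lambda_b\ip{\theta-a}{b}.
\label{eq:cross}
\end{equation}
Any two orthogonal projections $p$ and $q$ of $\theta$ satisfy
$\ip{\theta}{p}=\|p\|^2$ and $\ip{\theta}{q}=\|q\|^2$, so that
\[
\|p-q\|^2=\ip{\theta-p}{q}+\ip{\theta-q}{p}.
\]
Adding \eqref{eq:cross} to its copy with $a$ and $b$ exchanged therefore
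gives
\begin{equation}
\|a^+-b^+\|^2=\lambda_a\lambda_b\|a-b\|^2\le\|a-b\|^2.
\label{eq:common}
\end{equation}

\emph{2) Exchanging the measurement.} Let $\nu$ be the component of $y$
orthogonal to $\mathcal A$. Then $\|\nu-\nu'\|\le\|y-y'\|$ and
\[
\Pi(\theta|\mathcal A,y)-a^+=\Pi(\theta|\nu)-\Pi(\theta|\nu').
\]
The operator $\Pi(\cdot|\nu)-\Pi(\cdot|\nu')$ has norm at most
$\|\nu-\nu'\|/\|\nu'\|$. This is clear if $\nu$ is zero or parallel to
$\nu'$. Otherwise let $\phi\in(0,\pi)$ be the angle between $\nu$ and
$\nu'$. The operator vanishes on the orthogonal complement of their
plane. In an orthonormal basis of that plane it is
\[
\sin\phi\begin{bmatrix}-\sin\phi&\cos\phi\\
\cos\phi&\sin\phi\end{bmatrix},
\]
where $\nu'$ points along $(1,0)$ and $\nu$ along
$(\cos\phi,\sin\phi)$. Its norm is thus $\sin\phi$, and
$\|\nu'\|\sin\phi=\operatorname{dist}(\nu',\mathbb R\nu)\le\|\nu-\nu'\|$,
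as claimed. Since $\|\nu'\|\ge\|n\|$,
\begin{equation}
\|\Pi(\theta|\mathcal A,y)-a^+\|\le\frac{\|\theta\|}{\|n\|}\,\|y-y'\|.
\label{eq:swap}
\end{equation}
The triangle inequality, \eqref{eq:common} and \eqref{eq:swap} yield
\eqref{eq:step}. \done

\section{Proof of Theorem \ref{thm:main}}
\label{app:thm}
Let $\mathcal A$ and $\mathcal B$ be the spans of $y_1,\ldots,y_{k-1}$
and $y_1',\ldots,y_{k-1}'$. Both consist of square-integrable
$\mathcal F_{k-1}$-measurable variables. Hence $\tau_k$ is orthogonal to
both, and
\[
\Pi(\theta_k|\mathcal A)=\alpha\hat\theta_{k-1},\qquad
\Pi(\theta_k|\mathcal B)=\alpha\hat\theta_{k-1}'.
\]
With $c=\E[u_k]$, write \eqref{eq:offline} as $y_k'=c\theta_k+n_k$, where
$n_k=(u_k-c)\theta_k+v_k$. The zero-mean pair $(u_k-c,v_k)$ is
independent of $(\mathcal F_{k-1},\theta_k)$, so $n_k$ is orthogonal to
$\theta_k$, $\mathcal A$ and $\mathcal B$. Since
$\E[v_k|\mathbf g_k,\mathbf h_k]=0$, we also have
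$\|n_k\|^2=\cov(u_k)s_k+\sigma_v^2\ge\sigma_v^2$.
Lemma~\ref{lem:step} now gives \eqref{eq:contraction}.

The number $L=\limsup_k\|\hat\theta_k-\hat\theta_k'\|$ is at most
$2\sqrt{\bar s}$. By \eqref{eq:contraction} and
Lemma~\ref{lem:energy}, $L\le|\alpha|L$. Hence $L=0$, which is
\eqref{eq:limit}. \done

\section{Proof of Proposition \ref{prop:rec}}
\label{app:rec}
Primes mark the offline run of \eqref{eq:rec}, whose coefficients also
tend to $(c,r_\infty)$ and satisfy $r_k\ge\sigma_v^2$. We use twice that
a nonnegative sequence with $e_k\le|\alpha|e_{k-1}+o(1)$ tends to zero.

In both runs $0<\lambda_k\le1$, and by induction
$0\le P_k\le p_k\le\bar p:=\max\{P_0,s_\infty\}$. Also
$d_k^2\le p_k/\rho_k$, so all gains are bounded by a constant $\bar d$.
As functions of $(p_k,c_k,\rho_k)$, the quantities $P_k$, $\lambda_k$ and
$d_k$ are uniformly continuous on the product of $[0,\bar p]$ and a
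small compact neighborhood of $(c,r_\infty)$. Moreover,
$\partial P_k/\partial p_k=\lambda_k^2\le1$. Bounded convergence gives
\[
\E|P_k-P_k'|\le\alpha^2\,\E|P_{k-1}-P_{k-1}'|+o(1).
\]
Thus $\E|P_k-P_k'|\to0$, and the uniformly bounded variables
$Z_k=|\lambda_k-\lambda_k'|+|d_k-d_k'|$ tend to zero in probability.

The comparison in step 1) of Appendix~\ref{app:energy} applies to
$(y_j')^2$. These variables therefore differ from an identically
distributed integrable sequence by $o(1)$ in $L^1$, and so are uniformly
integrable. Hence $\sup_j\|Z_ky_j'\|\to0$. Since
$|\tilde\theta_{k-1}'|\le\bar d\sum_{j<k}|\alpha|^{k-1-j}|y_j'|$, we also
get $\|Z_k\tilde\theta_{k-1}'\|\to0$. Subtracting the two recursions,
\begin{multline*}
\tilde\theta_k-\tilde\theta_k'
=\alpha\lambda_k(\tilde\theta_{k-1}-\tilde\theta_{k-1}')
+d_k(y_k-y_k')\\
+(d_k-d_k')y_k'+\alpha(\lambda_k-\lambda_k')\tilde\theta_{k-1}'.
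\end{multline*}
By Lemma~\ref{lem:energy} and the preceding bounds, the last three terms
tend to zero in norm. So
$\|\tilde\theta_k-\tilde\theta_k'\|\le
|\alpha|\,\|\tilde\theta_{k-1}-\tilde\theta_{k-1}'\|+o(1)$, and the claim
follows. \done

\end{document}
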